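# Dividing a Shallow Network between Sine and ReLU Neurons with Sharp $L_2$ Approximation Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated layer lets each neuron choose between a sine and a ReLU. Its published approximation bounds do not show that such a layer is ever better than a layer of sines. We determine the worst-case $L_2$ error of one hidden layer with $m_h$ sines and $m_l$ ReLUs, up to a factor $m^{\varepsilon}$ for every $\varepsilon>0$, where $m=m_h+m_l$. The result holds for unrestricted weights, every dimension $d$, and every periodic Besov ball of integrability $q\in(0,\infty]$ and smoothness $\eta>d(1/q-1/2)_+$. It has three consequences: 1) for $q<2$ and $\eta$ above an explicit threshold, a gated layer beats both homogeneous layers by a power of $m$; 2) the largest such gain on these balls is $m^{2/d+o(1)}$; 3) for Lipschitz classes with smoothness and error measured in the same $L_p$, $2\le p\le\infty$, every split has the same exponent.

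## 1 Introduction

A sine neuron is concentrated in frequency and spread out in space. A ReLU neuron bends along one hyperplane and is spread out in frequency. It is natural to hope that a layer containing both is better than a layer containing either.

[Wu *et al.*, 2022] pursue this idea with a trainable gate in every neuron. For periodic targets with Lipschitz exponent $\eta$, they state the error bound $m^{-\eta/d}$ for shallow sine and gated networks, and $m^{-\eta/(d+1)}$ for ReLU networks. They read the ratio, about $m^{\eta/d^2}$, as the advantage of gating.

However, a ratio of upper bounds is not a separation, and their gated bound is no better than their sine bound. *Can a heterogeneous layer beat both homogeneous layers, and by how much?*

The difficulty lies in the lower bound. With unrestricted weights, the two parts of a network may be enormous and nearly cancel. Moreover, our hardest targets in dimension $d\ge2$ are described by far fewer bits than the network has parameters, so counting parameters cannot show that they are hard.

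**We give three results for one hidden layer and $L_2$ error, all up to factors $m^{o(1)}$:**

- We find the error for every pair $(m_h,m_l)$ on periodic Besov balls with $\eta>d(1/q-1/2)_+$. It has three regimes, which meet at $m_l\approx m_h^{1-1/d}$ and $m_l\approx m_h$.
- We determine on which of these balls gating improves on both homogeneous exponents. For example, there is a ball on which sines and ReLUs each have error $m^{-2}$, while the gated layer has error $m^{-2-2/d}$. No ball gives a larger gain.
- We show that every split has error $m^{-\eta/d}$ on the Lipschitz classes of [Wu *et al.*, 2022]. This statement holds in $L_p$ for all $2\le p\le\infty$, so the proposed advantage is absent in that range.

## 2 Related Work

One line of work treats the two activations separately. [DeVore and Temlyakov, 1995] determined the rates of $m$-term approximation of Besov balls with integer frequencies. For ReLU networks, the rate $m^{-\eta/d}$ at moderate smoothness is due to [Petrushev, 1998] in $L_2$, [Yang and Zhou, 2024] in $L_\infty$, and [Mao *et al.*, 2024] in $L_p$ for $p\ge2$.

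The closest result is [Wang, 2026]. For ReLU networks in $L_2$, it treats $d\ge3$, $q<1$ and $\eta=1+d/q$, under an $\ell_1$ bound on the outer weights. It identifies the two exponents written below as $u/(d-1)$ and $(u+\delta)/d$. Our homogeneous endpoints agree with these results, and our subject is the mixed case between them.

Another line combines the two kinds of functions. Deep ReLU–sine networks reach superpolynomial rates [Yarotsky and Zhevnerchuk, 2020], but this uses composition. Subtracting piecewise polynomials to accelerate a Fourier series is classical; see [Eckhoff, 1995]. Uncertainty principles for pairs of bases [Donoho and Huo, 2001] control much sparser combinations than those allowed here.

Our proofs borrow three ideas. Ridge functions occupy thin tubes in frequency, as in [Eldan and Shamir, 2016]. Exponential sums give matrices of low rank, a fact going back to Kronecker and applied to sine networks by [Yarotsky, 2023]. The upper bound uses the exponential splines of [Schoenberg, 1973].

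## 3 Gating under Two Budgets

### 3.1 Gated Networks

Let $\Sigma(m_h,m_l)$ consist of the functions

$$c_0+\sum_{i=1}^{m_h}c_i\sin(w_i\cdot\mathbf x+b_i)+\sum_{i=1}^{m_l}c_i'(w_i'\cdot\mathbf x+b_i')_+$$

on $\Omega=[-\pi,\pi]^d$, with arbitrary real parameters.

The gated unit of [Wu *et al.*, 2022] is $\sigma_z(t)=z\sin t+(1-z)t_+$, with $z\in\{0,1\}$ or, after relaxation, $z\in[0,1]$. In both cases, the gated networks of width $m$ contain $\Sigma(\lfloor m/2\rfloor,\lfloor m/2\rfloor)$ and are contained in $\Sigma(m,m)$.

### 3.2 Cost of a Localized Pattern

The following picture, made rigorous in Section 5, explains the result. Consider $k\le N$ bumps of diameter $1/N$. About $N^d$ sines represent this pattern, and substantially fewer do not help. About $nkN^{d-1}$ ReLUs reach relative error $n^{-2}$, using $N^{d-1}$ directions and $n$ kinks per bump in each direction.

Our optimal construction therefore gives the low frequencies to the sines and the localized high frequencies to the ReLUs. This reverses the roles that motivated the gate.

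## 4 Theoretical Framework

### 4.1 Approximation under Prescribed Budgets

**Definition 1 (Besov Ball).** *Fix a smooth radial $\varphi$ equal to $1$ on $|\zeta|\le1$ and to $0$ on $|\zeta|\ge2$. For $Q=1,2,4,\dots$, let $f_Q$ be the image of $f$ under the Fourier multiplier $\varphi(\zeta/Q)-\varphi(2\zeta/Q)$. Let $B^\eta_q$ consist of the real $2\pi$-periodic $f\in L_2(\Omega)$ with $\|f_Q\|_q\le Q^{-\eta}$ for all $Q$. Put*

$$E(m_h,m_l)=\sup_{f\in B^\eta_q}\ \inf_{F\in\Sigma(m_h,m_l)}\|f-F\|_{L_2(\Omega)}.$$

Smaller $q$ allows the high frequencies of $f$ to be more concentrated in space.

**Definition 2 (Exponents).** *Put $H=m_h+1$, $L=m_l+1$, and*

$$\delta=\Big(\frac1q-\frac12\Big)_+,\qquad u=\eta-d\delta,\qquad \theta=\min\Big\{\delta,\,2,\,\frac u{d-1}\Big\},\qquad \alpha=\frac{u+\theta}d .$$

*The entry $u/(d-1)$ is omitted when $d=1$.*

**Theorem 1 (Approximation Bound for Every Split).** *Let $d\ge1$, $0<q\le\infty$ and $u>0$. For every $\varepsilon>0$ there is $C$ such that, whenever $m=m_h+m_l\ge1$,*

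$$C^{-1}m^{-\varepsilon}\,\Phi\le E(m_h,m_l)\le Cm^{\varepsilon}\,\Phi,$$

*where*

$$\Phi=\begin{cases}H^{-u/d},& L\le H^{1-1/d},\\ H^{-\alpha}(H/L)^{\theta},& H^{1-1/d}\le L\le H,\\ H^{-\alpha}(H/L)^{\min\{\alpha,2\}},& L\ge H.\end{cases}\tag{1}$$

### 4.2 Approximation under Free Gates

**Corollary 1 (For Gated Layers).** *Under the assumptions of Theorem 1, the worst-case $L_2$ errors at width $m$ are:*

| Sine | ReLU | Gated |
|---|---|---|
| $m^{-u/d+o(1)}$ | $m^{-\min\{\alpha,2\}+o(1)}$ | $m^{-\alpha+o(1)}$ |

*The gated exponent exceeds the better homogeneous exponent by*

$$\min\{\theta/d,\ (\alpha-2)_+\}\le 2/d.$$

*This is positive exactly when $q<2$ and $\alpha>2$. In that case, attaining the gated exponent requires $m^{1-o(1)}$ neurons of each kind.*

This follows by substitution in (1), using Section 3.1. For $q=1$ and $\eta=5d/2$, the three exponents are $2$, $2$ and $2+1/(2d)$. For $q=2/5$ and $\eta=4d$, they are $2$, $2$ and $2+2/d$, so in dimension one gating doubles the exponent.

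**Corollary 2 (For Lipschitz).** *Let $0<\eta\le1$ and $2\le p\le\infty$. Consider the periodic functions with $\|f(\cdot+v)-f\|_p\le|v|^\eta$ for all $v$. Their worst-case $L_p$ error from $\Sigma(m_h,m_l)$ is $m^{-\eta/d+o(1)}$, uniformly over all splits $m=m_h+m_l$.*

## 5 Proofs

### 5.1 Conventions

We may assume that $m$ is large, since $E$ is bounded and nonincreasing in both budgets. Fix a small $\epsilon>0$ and put $\ell=\lceil m^\epsilon\rceil$.

We write $X\lesssim Y$ for an inequality up to a constant. We write $X\lessapprox Y$ for $X\lesssim\ell^CY$, where the exponent $C$ depends only on $d,q,\eta$. It suffices to prove $\Phi\lessapprox E\lessapprox\Phi$. A quantity is *negligible* if it is $O(m^{-r})$ for every $r$.

Points are $\mathbf x=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, frequencies are $\zeta=(\xi,s)$, and $\hat F(\zeta)=\int Fe^{-i\zeta\cdot\mathbf x}$. When $d=1$, variables in $\mathbb R^{d-1}$ are absent, and cutoffs in them equal $1$.

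We use (1) in the form

$$\Phi=\max\Big\{N^{-u}k^{-\delta}\min\{1,kN^{d-1}/L\}^2:\ N\ge H^{1/d},\ 1\le k\le N\Big\}.\tag{2}$$

To check this, note that the expression is piecewise linear in logarithmic coordinates. Its maximum is at a corner of the domain, or where the curve $kN^{d-1}=L$ meets the boundary. All these points have $N\le m+1$.

In the first regime, the largest value is $H^{-u/d}$. In the second, put $\rho=L/H^{1-1/d}$. The competing values are $H^{-u/d}$ times $\rho^{-2}$, $\rho^{-\delta}$ and $\rho^{-u/(d-1)}$. In the third, they are

$$H^{-(u+2)/d}(H/L)^2,\quad H^{-(u+\delta)/d}(H/L)^2,\quad L^{-u/(d-1)},\quad L^{-(u+\delta)/d}.$$

Their maximum is $\max\{H^{-\alpha}(H/L)^2,L^{-\alpha}\}$, because $\theta=2$ forces $\alpha\ge2$, and $\theta=u/(d-1)$ forces $\alpha=\theta\le2$. This proves (2).

### 5.2 Approximating Localized Patterns

**Lemma 1 (ReLU Cost).** *Fix a real Schwartz function $K$ with spectrum in $1/4\le|\zeta|\le4$. Let $F$ be the $2\pi$-periodization of $\sum_{z\in Z}c_zK(Q(\mathbf x-z))$, where $|Z|\le k$. Suppose that the positive integers $Q,k,n$ and the real coefficients $c_z$ are at most $m^C$ in size. Then a ReLU network with $\lessapprox n\min\{k,Q\}Q^{d-1}$ neurons approximates $F$ in $L_2(\Omega)$ with error $O(n^{-2}\|F\|_2)$ plus a negligible term.*

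*Proof.* After a smooth even partition of unity in frequency and a permutation of coordinates, we may assume that

$$F=\sum_{cQ\le|\tau|\le4Q}F_\tau(x)e^{i\tau y}.$$

Put $\lambda=\max\{Q,\ell\}$. Mollify the indicator of $[-4,4]^{d-1}$ at scale $1/\lambda$ to obtain a real function $w$ with spectrum in $|\xi|\le\lambda$. Let $G_\tau$ be the periodization of $wF_\tau$ with period $20\pi Q/|\tau|$. This period lies between $5\pi$ and a constant, so $G_\tau-F_\tau$ is negligible on $[-\pi,\pi]^{d-1}$. Moreover,

$$G_\tau(x)=\sum_ac_{\tau,a}e^{i\tau a\cdot x},\qquad c_{\tau,a}=\Big(\frac{|\tau|}{20\pi Q}\Big)^{d-1}\int wF_\tau e^{-i\tau a\cdot x}dx,$$

where $a\in(10Q)^{-1}\mathbb Z^{d-1}$ and $|a|\lesssim\lambda/Q$.

Put $B=8nQ$ and

$$S_\tau(t)=\sum_{j\in\mathbb Z}\frac{\tau^2}{(\tau+jB)^2}e^{i(\tau+jB)t}.$$

By Poisson summation, $S_\tau$ is piecewise linear. Its slope jumps by $-(2\pi/B)\tau^2e^{i\tau b}$ at each $b\in(2\pi/B)\mathbb Z$. Hence $g=\sum_{\tau,a}c_{\tau,a}S_\tau(y+a\cdot x)$ is a real ReLU network on $\Omega$. It has $\lessapprox Q^{d-1}$ directions and $\lessapprox nQ$ kinks in each. Also,

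$$g=\sum_j\sum_\tau\frac{\tau^2}{(\tau+jB)^2}\,G_\tau\big((1+jB/\tau)x\big)\,e^{i(\tau+jB)y}.$$

The term $j=0$ differs negligibly from $F$. For $j\ne0$ we have $|1+jB/\tau|\ge1$, so the dilated $G_\tau$ has norm $\lesssim\|F_\tau\|_2$ on the cube. Orthogonality in $y$ bounds the $j$th term by $O((jn)^{-2}\|F\|_2)$. This proves the error estimate. It also proves the neuron count if $Q<\ell$ or $k\ge Q$.

In the remaining case, the kink on $y+a\cdot x=b$ has coefficient

$$-\frac{2\pi}{B}(20\pi Q)^{1-d}\int w(x)\,(|\partial_y|^{d+1}F)(x,b-a\cdot x)\,dx .$$

The function $|\partial_y|^{d+1}F$ is again a sum of Schwartz bumps with the same centers. So this coefficient is negligible unless the hyperplane, over $[-5,5]^{d-1}$, passes within $\ell/Q$ of $Z+2\pi\mathbb Z^d$. Deleting the other kinks leaves $O(kn\ell)$ in each direction. ∎

**Proof of the upper bound in Theorem 1.** By inclusion we may assume $q\le2$. The bias and the sines reproduce the mean of $f$ and all $f_Q$ with $Q\le cH^{1/d}$, for a small constant $c$. Nikolskii's inequality gives $\|f_Q\|_2\lesssim Q^{-u}$. We may therefore drop all $Q>m^{C}$, for a large $C$.

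For each remaining $Q$, the sampling theorem gives

$$f_Q=\sum_{z\in(\pi/(5Q))\mathbb Z^d}f_Q(z)K(Q(\cdot-z))$$

with a fixed $K$ as in Lemma 1. The Plancherel–Pólya inequality, valid for all $q>0$ [Schmeisser and Triebel, 1987], gives $\sum|f_Q(z)|^q\lesssim Q^d\|f_Q\|_q^q$, where the sum is over one period.

Sort these samples by decreasing size. For dyadic $k$, let $F_{Q,k}$ collect the terms of rank in $[k,2k)$. Then

$$\|F_{Q,k}\|_2\lesssim Q^{-d/2}k^{1/2}\cdot Q^{d/q-\eta}k^{-1/q}=Q^{-u}k^{-\delta}.$$

Apply Lemma 1 with $n=\lfloor L/(\ell^{C}\min\{k,Q\}Q^{d-1})\rfloor$, and drop the block if $n=0$. There are $O(\log^2m)$ blocks, so for large $C$ they use at most $m_l$ neurons in total. By (2), each has error $\lessapprox\Phi$. ∎

### 5.3 Controlling Unrestricted Weights

We use Theorem 2.4 of [Erdélyi, 2017]. If $P$ is a linear combination of $n$ exponentials $e^{i\lambda t}$ with $\lambda\in\mathbb R$, then on every interval $I$,

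$$\sup_I|P|\le\frac{\pi^2n^2}{4|I|}\int_I|P|.\tag{3}$$

Put $\Omega'=[-3,3]^d$.

**Lemma 2 (Limited Cancellation).** *Write a member of $\Sigma(m_h,m_l)$ as $g+h$, where $h$ is its sine part. There is an affine function $A$ with*

$$\|g+A\|_{L_1(\Omega')}+\|h-A\|_{L_1(\Omega')}\lesssim m^{4d+2}\|g+h\|_{L_1(\Omega)}.$$

*Proof.* Let $|v|\le t=cm^{-2d-1}$. On $\Omega'$, the second difference $\Delta_v^2g$ vanishes outside a set of measure $O(mt)$. Applying (3) in each variable gives $\|\Delta_v^2h\|_\infty\lesssim m^{2d}\|\Delta_v^2h\|_1$ on $\Omega'$. For small $c$, that set therefore carries at most half of $\|\Delta_v^2h\|_1$. Hence

$$\|\Delta_v^2h\|_{L_1(\Omega')}\le8\|g+h\|_{L_1(\Omega)}.$$

Whitney's inequality on a cube [Brudnyi, 1970] bounds the $L_1$ distance from $h$ to the affine functions by $Ct^{-2}\sup_{|v|\le t}\|\Delta_v^2h\|_1$. This bounds $h-A$, and the triangle inequality bounds $g+A$. ∎

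**Lemma 3 (Extension of the ReLU Part).** *Let $g$ be an affine function plus $m_l$ ReLU neurons. There is a function $g^\flat$ of the same form, equal to $g$ on the unit ball, with*

$$\|g^\flat\|_*:=\int_{\mathbb R^d}|g^\flat|(1+|\mathbf x|)^{-d-2}\lesssim m^{10}\|g\|_{L_1(\Omega')}.$$

*Proof.* Up to an affine function, $g=\sum c_i|\nu_i\cdot\mathbf x-t_i|$ with $|\nu_i|=1$. Take a smooth even $\rho_0$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $g_0=\sum c_i\rho_0(t_i)|\nu_i\cdot\mathbf x-t_i|$. Then $g-g_0$ is affine on the unit ball. It suffices to bound $\|g_0\|_*$, since we can then add this affine function.

Let $\phi$ be smooth and compactly supported, with $|\phi|\le(1+|\mathbf x|)^{-d-2}$. Then $\int g_0\phi=\sum c_i\rho(\nu_i,t_i)$, where

$$\rho(\nu,t)=\rho_0(t)\int|\nu\cdot\mathbf x-t|\,\phi(\mathbf x)\,d\mathbf x .$$

The second derivatives of this integral are hyperplane integrals of $\phi$ times polynomials of degree at most two. Thus $\|\rho\|_{C^2}\lesssim1$.

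Only values of $g$ in the ball of radius $3$ will be used. After a partition of unity and a rotation, $\rho$ is supported on hyperplanes $y=a\cdot x+b$ with $|a|\le0.1$ and $|b|\le2.1$. List the distinct nonvertical kinks of $g$ as $p_i=(a_i,b_i)$, and let $\gamma_i$ be the corresponding jumps of $\partial_yg$. After absorbing a smooth factor into $\rho$, we must bound $\sum\gamma_i\rho(p_i)$. We do so by writing $\rho$, on the points $p_i$, as a sum of $d$ univariate functions.

Choose $x_1,\dots,x_d$ at random in small balls around the vertices of a fixed simplex in $\{|x|<0.1\}$. The forms $\pi_l(a,b)=a\cdot x_l+b$ are uniformly well-conditioned coordinates. For a unit vector $p$ we have $\Pr(|\pi_lp|\le t)\lesssim t$. So some choice satisfies, for all $i,j,l$,

$$|\pi_l(p_i-p_j)|\gtrsim m^{-2}|p_i-p_j|,\qquad\int_{-2.5}^{2.5}|g(x_l,y)|\,dy\lesssim\|g\|_{L_1(\Omega')}.\tag{4}$$

Order the points by $\pi_1$. Join consecutive points whenever their distance is at most $0.1/m$. This produces polygonal paths of length at most $0.1$. By (4), the arc between two points on one path has length $\lesssim m^2|p_i-p_j|$. Points on different paths satisfy $|p_i-p_j|\gtrsim m^{-3}$, and hence $|\pi_l(p_i-p_j)|\gtrsim m^{-5}$.

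For $p_i$ on a path starting at $p_*$, integrate along that path to define

$$v_{li}=\frac{\rho(p_*)}d+\int_{p_*}^{p_i}\frac{\partial\rho}{\partial\pi_l}\,d\pi_l,\qquad v_{li}'=\frac{\partial\rho}{\partial\pi_l}(p_i).$$

Then $\sum_lv_{li}=\rho(p_i)$. With $t=\pi_l(p_j-p_i)$, we also have

$$|v'_{lj}-v'_{li}|\lesssim m^{10}|t|,\qquad|v_{lj}-v_{li}-tv'_{li}|\lesssim m^{10}t^2.$$

On one path, this follows from the bound on arc length. On different paths, it follows from the boundedness of the data and $|t|\gtrsim m^{-5}$.

The data vanish unless the path meets the support of $\rho$, in which case $|\pi_lp_i|\le2.3$. Add zero data at $\pm2.5$. Piecewise cubic Hermite interpolation gives $C^1$ functions $U_l$, supported in $[-2.5,2.5]$, with $U_l(\pi_lp_i)=v_{li}$ and $|U_l''|\lesssim m^{10}$. Therefore

$$\sum_i\gamma_i\rho(p_i)=\sum_l\int g(x_l,y)\,U_l''(y)\,dy,$$

and (4) finishes the proof. ∎

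Fix $\chi=\chi_1*\chi_2$ equal to $1$ on $|\mathbf x|\le1/2$, where $\chi_1$ and $\chi_2$ are smooth and supported in the balls of radii $3/4$ and $1/8$.

**Lemma 4 (Spectrum of the Sine Part).** *Let $h$ be an affine function plus $m_h$ sine neurons, with $\|h\|_{L_1(\Omega')}\le m^C$. Then $\widehat{\chi h}$ is negligible outside $O(H)$ balls of radius $\ell$.*

*Proof.* The translates of $h$ span a space of dimension at most $n=2m_h+d+1$. For $\ell$-separated points $\zeta_0,\dots,\zeta_n$, the matrix with entries

$$\iint h(\mathbf x+\mathbf x')\,\chi_1(\mathbf x)e^{-i\zeta_j\cdot\mathbf x}\,\chi_2(\mathbf x')e^{-i\zeta_{j'}\cdot\mathbf x'}\,d\mathbf x\,d\mathbf x'$$

is therefore singular. Its diagonal entries are $\widehat{\chi h}(\zeta_j)$. Integration by parts, with $\mathbf x+\mathbf x'$ fixed, bounds all other entries by one negligible number $e_0$.

A singular matrix is not strictly diagonally dominant. So the set where $|\widehat{\chi h}|>ne_0$ contains at most $n$ points that are $\ell$-separated. ∎

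### 5.4 Probing One Frequency Direction

Fix $N$ and an integer $k$ with

$$\ell^3H^{1/d}\le N\le m^C,\qquad \ell\le k\le N/\ell^2.\tag{5}$$

Put $R=N/\ell^2$, $D=N/k$ and $V=kN^{-d}$.

Choose real, even, compactly supported smooth functions $\beta$ and $\psi$. Let $\beta=1$ on $|\xi|\le20$. Let $\psi$ be supported in $1\le|s|\le10$ and equal to $1$ on $2\le|s|\le9$. For $\omega\in\mathbb R^k$, define $f_\omega$ by

$$\hat f_\omega(\xi,s)=N^{-d}\beta(\xi/N)\,\psi(s/N)\,\mu(\xi/s)\sum_{j=1}^k\omega_je^{-isj/N}.$$

Here either $\mu\equiv1$, or

$$\mu(v)=\sum_{z\in10\mathbb Z^{d-1},\ |z|\le R}\varsigma_z\,\beta_1(Rv-z).\tag{6}$$

In (6), the $\varsigma_z$ are fixed signs, and $\beta_1$ is a smooth cutoff equal to $1$ on the ball of radius $2$ and supported in the ball of radius $3$.

Let $\mathcal A$ be the set of $|a|\le1$ such that $\mu$ is identically $1$ or identically $-1$ within distance $1/R$ of $-a$. In both cases $|\mathcal A|\gtrsim1$.

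**Proposition 1 (Hard Patterns).** *Every set $\mathcal W\subset\{\pm1\}^k$ with $|\mathcal W|\ge2^{k-1}$ contains an $\omega$ with*

$$\inf_{F\in\Sigma(m_h,m_l)}\|f_\omega-F\|_{L_2(\Omega)}\gtrapprox V^{1/2}\min\{1,kN^{d-1}/L\}^2 .$$

The proof samples the Fourier transform along a random arithmetic progression on a random line. All $k$ signs remain visible there, while the sines affect only $o(k/\log m)$ samples.

*Proof.* Suppose that every $\omega\in\mathcal W$ has a network $g+h$ with error at most $\mathcal E$. We may assume $\mathcal E\le1$. Transfer the affine function of Lemma 2 from $h$ to $g$, and apply Lemmas 3 and 4. With $e=(f_\omega-g-h)1_\Omega$, we obtain

$$f_\omega=g^\flat+\chi h+e\quad\text{on }|\mathbf x|\le1/2.\tag{7}$$

All four functions have $\|\cdot\|_*\le m^C$.

**Step 1: the probe.** Choose, independently and uniformly, $a\in\mathcal A$, a point $x_0$ with $|x_0|\le1/(100\ell^2)$, and $\tau_0\in[0,D]$. Put $\tau_j=\tau_0+jD$.

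Let $\Psi$ and $\varrho$ be smooth even probability densities supported in the unit balls of $\mathbb R^{d-1}$ and $\mathbb R$. Put $\varrho_\ell=\ell^{-1}\varrho(\cdot/\ell)$ and

$$\phi_s(x,y)=\hat\Psi\big(s(x-x_0)/R\big)\,e^{-is(y-a\cdot(x-x_0))},$$

$$\Theta_\tau=\int|s/N|^{d+1}\phi_s\,\varrho_\ell(s-\tau)\,ds,\qquad v_F(\tau)=\int F\,\Theta_\tau .$$

For integrable $F$ and $s\ne0$, Fubini's theorem and Fourier inversion give

$$\int F\phi_s=R^{d-1}\int\hat F(-sa',s)\,\Psi(R(a'-a))\,e^{-isa'\cdot x_0}\,da',\tag{8}$$

$$\int\phi_s(x,a'\cdot x+b')\,dx=(2\pi R/|s|)^{d-1}\,\Psi(R(a'-a))\,e^{-is(a'\cdot x_0+b')}.\tag{9}$$

For $|\tau|\ge\ell R$, the function $\Theta_\tau$ is Schwartz. The decay of $\hat\Psi$ and integration by parts in $s$ give, for every $r$,

$$|\Theta_\tau(\mathbf x)|\lesssim_r|\tau/N|^{d+1}(1+\ell|\mathbf x|)^{-r}.\tag{10}$$

By (7), it follows that $v_{f_\omega}=v_{g^\flat}+v_{\chi h}+v_e$ up to a negligible term, for $\ell R\le|\tau|\le m^C$.

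**Step 2: the ReLU part.** Let $\partial_yg^\flat$ jump by $\gamma_i$ on $y=a_i\cdot x+b_i$, and put $t_i=a_i\cdot x_0+b_i$. Integrate by parts twice in $y$ and use (9). The powers of $|s|$ cancel, so for $|\tau|\ge\ell R$,

$$v_{g^\flat}(\tau)=P_\omega(\tau):=-\frac{(2\pi R)^{d-1}}{N^{d+1}}\sum_i\gamma_i\Psi(R(a_i-a))\,\hat\varrho(\ell t_i)\,e^{-i\tau t_i}.$$

The expected number of nonzero terms is $O(LR^{1-d})$. So, with probability at least $5/6$, there are at most $M=\lceil CLR^{1-d}\rceil$ of them. Set $T=C'(M+k)$, where the large integer $C'$ is fixed in Step 5. Then

$$k/T\gtrapprox\min\{1,kN^{d-1}/L\}.\tag{11}$$

We also need $|P_\omega(\tau)|\le m^C$ for all $|\tau|\le TD$. For $|\tau|\ge\ell R$, this follows from (10). For smaller $|\tau|$, apply (3) on $[-X,X]$ with $X=Cm^2\ell R$. The integral over $[-\ell R,\ell R]$ contributes at most half of the supremum and can be absorbed. The rest is polynomially bounded by (10).

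**Step 3: the sine part.** Call an index $j$ with $|j|<T$ *exceptional* if $|\tau_j|<\ell R$, or if the set

$$\{(-sa',s):\ |s-\tau_j|\le\ell,\ |a'-a|\le1/R\}$$

meets a ball from Lemma 4. At every other index, (8) shows that $v_{\chi h}(\tau_j)$ is negligible.

At most $3k/\ell$ indices have $|\tau_j|<\ell R$. A ball centered at $(\xi_*,s_*)$ makes a further index exceptional only if $|\tau_j-s_*|\le2\ell$ and $|a+\xi_*/s_*|\lesssim1/R$. By (5), the expected number of further indices is

$$\lesssim HR^{1-d}\ell/D\le k\ell^{-d-1}.$$

So, with probability at least $5/6$, there are $O(k/\ell)$ exceptional indices.

**Step 4: the error.** Let $\tilde e(x,s)$ be the Fourier transform of $e$ in $y$. Plancherel's theorem in $a$, followed by integration in $x_0$, gives

$$\iint\Big|\int e\phi_s\Big|^2da\,dx_0\lesssim(R/s^2)^{d-1}\int|\tilde e(x,s)|^2dx.$$

The density of $(a,x_0)$ is $\lessapprox1$, and only $|s|\le2TD$ occurs. Jensen's inequality and averaging over $\tau_0$ give

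$$\mathbb E\sum_{|j|<T}|v_e(\tau_j)|^2\lessapprox\frac{N^{1-d}}D\Big(\frac{TD}N\Big)^4\mathcal E^2=V(T/k)^4\mathcal E^2 .\tag{12}$$

With probability at least $5/6$, the sum is at most six times its mean.

By averaging, we can now fix one probe $(a,x_0,\tau_0)$ for which the three probabilistic bounds of Steps 2–4 hold for at least $2^{k-2}$ members of $\mathcal W$.

**Step 5: a rank bound.** Let $\omega\in[-2,2]^k$ with $\|\omega\|_2^2\ge k$. We claim that every exponential sum $P$ with at most $2M$ terms satisfies

$$\sum_{|j|<T}|v_{f_\omega}(\tau_j)-P(\tau_j)|^2\gtrsim V^2.\tag{13}$$

By (8), $v_{f_\omega}=\pm N^{1-d}\hat W$, where

$$W(t)=\hat\varrho(\ell t)\,G(t),\qquad G(t)=\sum_j\omega_j\kappa(Nt-j-Na\cdot x_0),$$

$$\hat\kappa(s)=|s|^{d+1}\psi(s)\hat\Psi(s\ell^2x_0).$$

The functions $\kappa$ are uniformly Schwartz. Since $\hat\kappa\gtrsim1$ on $[2,9]$, which is longer than $2\pi$, we have $\|G\|_2^2\gtrsim k/N=1/D$. Poisson summation gives

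$$\sum_jv_{f_\omega}(\tau_j)e^{i\tau_jt}=\pm2\pi V\sum_{l\in\mathbb Z}W(t+2\pi l/D)\,e^{-2\pi il\tau_0/D}.\tag{14}$$

The right side is $O(V)$, because the numbers $j-2\pi lk$, with $1\le j\le k$ and $l\in\mathbb Z$, are $1$-separated.

The interval $|t-a\cdot x_0|\le\pi/D$ contains all bump centers, with margin at least $2\ell/N$. It therefore carries all but a negligible part of $\|G\|_2$. On this interval $\hat\varrho(\ell t)\ge1/2$, and the terms $l\ne0$ in (14) are negligible. Parseval's identity gives $\sum_j|v_{f_\omega}(\tau_j)|^2\gtrsim V^2$. Only indices $|j|\le12k$ contribute.

For $T\ge24k$, consider the $T\times T$ Toeplitz matrix with entries $v_{f_\omega}(\tau_{j-j'})$. Its squared Frobenius norm is $\gtrsim TV^2$, and its operator norm is $O(V)$ by (14). The corresponding matrix for $P$ has rank at most $2M$. By the Eckart–Young theorem, their squared Frobenius distance is at least $(cT-CM)V^2$. It is also at most $T$ times the left side of (13). Taking $C'$ large proves the claim.

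**Step 6: removing the sines.** Label each of the sign vectors retained after Step 4 by its exceptional indices, together with the values of $v_{f_\omega}-P_\omega$ at those indices, rounded to precision $V/(mk)$. These values are at most $m^C$. So the number of labels is

$$m^{O(k/\ell)}=2^{o(k)}.$$

A Hamming ball of radius $k/4$ has at most $2^{0.82k}$ points. Hence two retained vectors $\omega,\omega'$ have the same label and satisfy $\|\omega-\omega'\|_2^2\ge k$.

Apply (13) to $\omega-\omega'$ and $P_\omega-P_{\omega'}$. The exceptional indices contribute $o(V^2)$, because the labels agree. At the other indices only the two error terms remain, up to negligible quantities. Thus (12) gives

$$V^2\lessapprox V(T/k)^4\mathcal E^2.$$

Together with (11), this proves the proposition. ∎

### 5.5 Returning to Smoothness Classes

**Proof of the lower bound in Theorem 1.** Let $(N_0,k_0)$ attain the maximum in (2). Then $N=\ell^3N_0$ and $k=\lfloor\ell k_0\rfloor$ satisfy (5).

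Suppose first that $q\le2$, and take $\mu\equiv1$. Then $f_\omega$ is a signed sum of $k$ Schwartz bumps of diameter $1/N$, spaced $1/N$ apart near the origin. Its periodization differs negligibly from it on $\Omega$. The periodization has only $O(1)$ nonzero dyadic pieces. Each has frequency comparable to $N$ and $L_q$ norm $O(V^{1/q})$.

Multiplying by $cN^{-\eta}V^{-1/q}$ therefore puts it in $B^\eta_q$. Proposition 1 gives

$$E\gtrapprox N^{-u}k^{-\delta}\min\{1,kN^{d-1}/L\}^2\gtrapprox\Phi .$$

Now suppose that $q>2$. Then $\delta=0$, so we may take $k_0=N_0$. Use the multiplier (6). The summand of $f_\omega$ indexed by $(z,j)$ has a smooth Fourier transform adapted to a sheared box. It is bounded, for every $r$, by

$$C_rR^{1-d}\big(1+\ell^2|x|+|N(y+z\cdot x/R)-j|\big)^{-r}.$$

So periodization again changes $f_\omega$ negligibly on $\Omega$. Moreover, each of the $O(R^{d-1})$ values of $z$ contributes $O(R^{1-d})$ at every point.

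Choose the signs $\varsigma_z$ at random. Hoeffding's inequality on a fine grid, followed by Bernstein's inequality, shows that each periodized $f_\omega$ has sup norm

$$\lesssim R^{(1-d)/2}\sqrt{\log m}\lessapprox V^{1/2}$$

with probability at least $1/2$. Fix signs for which this holds for at least half of all $\omega$, and let $\mathcal W$ be that set.

Multiplying by $c\ell^{-C}N^{-\eta}V^{-1/2}$ puts these functions in $B^\eta_q$. Proposition 1 again gives $E\gtrapprox\Phi$. ∎

**Proof of Corollary 2.** For $\eta\le1$, Bernstein's inequality shows that the targets just constructed for $q=\infty$ lie in the Lipschitz class, after multiplication by a constant. In this case (1) gives $\Phi=\max\{H,L\}^{-\eta/d}$. Since $\|\cdot\|_p\gtrsim\|\cdot\|_2$, the lower bound follows.

If $m_h\ge m_l$, the upper bound is Jackson's theorem. Otherwise, subtract the mean and mollify at scale $t=m_l^{-1/d}$. This costs $O(t^\eta)$ and gives a function of $W^1(L_p)$ norm $O(t^{\eta-1})$. By Corollary 2 of [Mao *et al.*, 2024], for $2\le p\le\infty$, $m_l$ ReLU neurons approximate the unit ball of $W^1(L_p)$ on a Euclidean ball with $L_p$ error $O(m_l^{-1/d})$. Applying this on a ball containing $\Omega$ gives total error $O(t^\eta)$. ∎

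## 6 Conclusion

For one hidden layer and $L_2$ error on periodic Besov balls, Theorem 1 gives the exponent for every split between sines and ReLUs. Gating can beat both homogeneous layers, by at most $m^{2/d+o(1)}$. The gain occurs on sufficiently smooth classes whose high frequencies may concentrate in space, and it is absent on Lipschitz classes in $L_p$ for $p\ge2$. We have not determined the subpolynomial factors, the full trade-off in other norms, or its analogue for deep compositional networks.

## References

[Brudnyi, 1970] Yu. A. Brudnyi. A multidimensional analog of a theorem of Whitney. *Matematicheskii Sbornik*, 82, 1970.

[DeVore and Temlyakov, 1995] R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. *Journal of Fourier Analysis and Applications*, 2, 1995.

[Donoho and Huo, 2001] D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47, 2001.

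[Eckhoff, 1995] K. S. Eckhoff. Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. *Mathematics of Computation*, 64, 1995.

[Eldan and Shamir, 2016] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[Erdélyi, 2017] T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics*, 208, 2017. Numbering as in arXiv:1602.02315.

[Mao *et al.*, 2024] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

[Petrushev, 1998] P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 1998.

[Schmeisser and Triebel, 1987] H.-J. Schmeisser and H. Triebel. *Topics in Fourier Analysis and Function Spaces*. Wiley, 1987.

[Schoenberg, 1973] I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, 1973.

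[Wang, 2026] Y. Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418, 2026.

[Wu *et al.*, 2022] Z.-F. Wu, Y.-N. Feng, and H. Xue. Automatically gating multi-frequency patterns through rectified continuous Bernoulli units with theoretical principles. In *IJCAI*, 2022.

[Yang and Zhou, 2024] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024.

[Yarotsky, 2023] D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023.

[Yarotsky and Zhevnerchuk, 2020] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In *NeurIPS*, 2020.
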